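# Global Optimality and Entrywise Accuracy of $\ell_0$ Estimation in Partially Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu, Marron and Zhu fit a high-dimensional partially functional linear model by an $\ell_0$ algorithm, FSDAR, and bound the error of its iterates. We sharpen this type of bound with no condition on the sizes of the nonzero coefficients. Let $n$ be the sample size and $J$ the sparsity level, and ignore logarithms. For the random designs considered, the iterates come within $J/n$ of the global $\ell_0$ solution, whereas earlier bounds give $\sqrt{J/n}$. When $J\ll n^{1/2}$, they reach that solution exactly. Their largest coordinate error is at most $n^{-1/2}+J^2/n^2$. This extends optimal entrywise accuracy from $J\ll n^{1/2}$ to $J\ll n^{3/4}$ and gives asymptotic normality in the same range. The exponent $3/4$ is sharp for guarantees that hold for all initial values. The global solution itself is entrywise accurate for all $J\ll n$.

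## 1 Introduction

Imaging genetics studies relate a clinical outcome to a brain image and many genetic markers. Cognitive traits are polygenic, so many genetic effects lie near the limit of detection. A useful theory for such data should not require every nonzero effect to be large.

Li et al. (2022) analyze such data with the partially functional linear model (PFLM)

$$Y_i=X_i^T\beta^*+\int_{\mathcal T}Z_i(t)\xi^*(t)\,dt+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta^*\in\mathbb R^p$ is sparse and $\xi^*$ belongs to a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$. They eliminate $\xi$ by a representer theorem and approximate the resulting best subset problem by functional support detection and root finding (FSDAR). They report non-asymptotic error bounds for the iterates and asymptotic normality for the nonzero coefficients. The exact statements are in a supplement that we have not seen. Our quantitative comparisons are therefore with Huang et al. (2018), whose algorithm FSDAR adapts.

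Earlier guarantees for this iteration, which is also the hard thresholding pursuit of Foucart (2011), fall into three groups. The first bounds the $\ell_2$ error by $\sigma\sqrt{J\log p/n}$ (Huang et al., 2018, Theorem 3.1), or by its refinement with $\log(p/J)$ (Zhang et al., 2025). Lv et al. (2023) give the corresponding minimax theory for the PFLM. The second bounds the $\ell_\infty$ error when the mutual coherence is at most $1/(4J)$ (Huang et al., 2018, Theorem 3.2). For independent covariates this requires $J\lesssim\sqrt{n/\log p}$. The third identifies the output with an oracle fit under a minimum signal condition. The polynomial-time guarantee of Zhu et al. (2020) for a related algorithm also assumes such a condition.

For convex estimators, entrywise theory beyond $J\approx\sqrt n$ is known under Gaussian designs (Javanmard and Montanari, 2018; Bellec and Zhang, 2023). Sample splitting is another route (Cai and Guo, 2017). The convex arguments use stability of the estimator under small perturbations, and $\ell_0$ estimators are discontinuous.

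In this paper we compare the iterates with the global $\ell_0$ solution. We show that few coefficients of that solution lie near the selection threshold, and that this forces the iterates close to it. We then obtain an entrywise expansion of the solution from a monotonicity property. To our knowledge these results, and the transition at $n^{3/4}$, are new even for the linear model.

Section 2 describes the problem. Section 3 gives the estimation and inference results. Section 4 proves sharpness by an example, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

## 2 Model and Problem Description

Let $\mathbf X$ be the $n\times p$ design, with columns $\mathbf x_j$, and let $\mathbf f=(\int Z_i\xi^*)_{i\le n}$. Put
$$\Sigma_{ii'}=\iint Z_i(s)K(s,t)Z_{i'}(t)\,ds\,dt,\qquad \mathbf P=n\lambda(\Sigma+n\lambda I)^{-1},$$
so that $0\prec\mathbf P\preceq I$. The representer theorem (Li et al., 2022, Theorem 1 and equations (5)–(6)) gives, for $v\in\mathbb R^n$,

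$$\min_{\xi\in\mathcal H}\Big\{\sum_i\Big(v_i-\int Z_i\xi\Big)^2+n\lambda\|\xi\|_{\mathcal H}^2\Big\}=v^T\mathbf Pv. \tag{2}$$

The global $\ell_0$ solution is thus

$$\widehat\beta\in\arg\min_{\|\beta\|_0\le J}\mathcal L(\beta),\qquad \mathcal L(\beta)=\frac1{2n}(\mathbf Y-\mathbf X\beta)^T\mathbf P(\mathbf Y-\mathbf X\beta). \tag{3}$$

The *fit on* a set $A$ is the minimizer of $\mathcal L$ over vectors supported in $A$. Let $\widehat A$, with $|\widehat A|=J$, be the set whose fit is $\widehat\beta$. Write $G=\mathbf X^T\mathbf P\mathbf X/n$, $E=I-G$ and $\ell=\log(n+p)$. We condition on the curves $Z_i$ throughout.

- **(C1)** $\|\beta^*\|_0\le J<p$ and $n\lambda\|\xi^*\|_{\mathcal H}^2\le C_0\sigma^2$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design.
- **(C2)** $\max_j\|\mathbf x_j\|_2^2\le C_0n$, and $\|E_{UU}\|\le\mu\sqrt{|U|}+\kappa$ whenever $|U|\le4J$. Here $\mu,\kappa\ge0$ and $\delta:=2\mu\sqrt J+\kappa\le1/8$.
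- **(C3)** $\lambda=1/n$ and $X_{ij}=\int Z_ig_j+W_{ij}$. The $W_{ij}$ are independent with mean zero, variance one and sub-Gaussian norm at most $C_0$. Also $\max_j\|g_j\|_{\mathcal H}$, $\int K(t,t)\,dt$ and $n^{-1}\sum_i\|Z_i\|_{L_2}^2$ are at most $C_0$.

Condition (C2) concerns a fixed design. Condition (C3) is a random design in which the markers may depend on the image. It assumes no rate of eigenvalue decay.

The constants $c,C>0$ depend only on $C_0$ and may change from line to line. "With high probability" means with probability at least $1-C/(n+p)$.

We study three questions.

- (Q1) How close does FSDAR come to solving (3)?
- (Q2) For which $J$ is each coordinate estimated at the optimal rate, with a normal approximation?
- (Q3) Can that range of $J$ be enlarged?

## 3 Estimation and Inference Procedures

### 3.1 Estimation Algorithm

Define $d(\beta)=\mathbf X^T\mathbf P(\mathbf Y-\mathbf X\beta)/n$ and $u(\beta)=\beta+d(\beta)$. Starting from $\beta^0$, FSDAR repeats two steps.

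1. Let $A^k$ index the $J$ largest entries of $|u(\beta^k)|$, with ties broken arbitrarily.
2. Let $\beta^{k+1}$ be the fit on $A^k$.

If the algorithm stops, we continue the sequence as a constant. Put
$$N_*=(J\ell\mu)^2+J\ell\kappa,\qquad k_0=\big\lceil3+\log_2(3J+2n\|\beta^*\|_2^2/\sigma^2)\big\rceil .$$

**Theorem 1.** *Assume (C1) and (C2), and fix an integer $N\ge1$. With probability at least $1-C\sqrt{N_*/N}-C/(n+p)$, for all initial values and all $k\ge1$,*

$$\|\beta^k-\widehat\beta\|_2\le C\,2^{-k/2}\Big(\|\beta^*\|_2+\sigma\sqrt{\frac{J\ell}n}\Big)+C\sigma\sqrt{\frac{(N-1)\ell}{n}}. \tag{4}$$

*For $k\ge k_0$ the first term can be deleted, and $|A^k\setminus\widehat A|\le8(N-1)$. If $N>J$, the term $C\sqrt{N_*/N}$ can be deleted from the probability.*

Since $\|\widehat\beta-\beta^*\|_2\le C\sigma\sqrt{J\ell/n}$ with high probability, the choice $N=J+1$ recovers the familiar error bound. The improvement is that $N$ may be of order $N_*$, which can be far smaller than $J$.

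The functional estimates inherit the bound. The fitted functional components at $\beta^k$ and $\widehat\beta$ differ by $(I-\mathbf P)\mathbf X(\widehat\beta-\beta^k)$.

### 3.2 Computational Complexity

Under (C3) and $J\ell\le cn$, Lemma 1 below gives (C2) with $\kappa=0$ and $\mu=C\sqrt{\ell/n}$. Hence $N_*=CJ^2\ell^3/n$. Taking $N=1$ in Theorem 1 gives the following answer to (Q1).

**Corollary 1.** *Assume (C1), (C3) and $J\ell\le cn$. With probability at least $1-CJ\ell^{3/2}/\sqrt n$, FSDAR returns the global solution of (3) within $k_0$ iterations, from every initial value.*

For larger $J$, take $N=\lceil N_*/\alpha^2\rceil$. Searching all sets within $8(N-1)$ swaps of $A^{k_0}$ then solves (3) with probability at least $1-C\alpha-C/(n+p)$. This search visits at most $\exp\{CJ^2\ell^4/(\alpha^2n)\}$ sets, compared with $\binom pJ$ for exhaustive search.

### 3.3 Inference for the Scalar Coefficients

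The vector $u(\beta^k)$ is already computed by the algorithm, and it agrees with $\beta^k$ on the selected coordinates. We first treat the global solution.

**Theorem 2.** *Assume (C1), (C3) and $J\ell\le cn$. With high probability,*
$$\|\widehat\beta-\beta^*\|_\infty\le C\sigma\sqrt{\frac\ell n},\qquad
\Big\|u(\widehat\beta)-\beta^*-\frac{\mathbf X^T\mathbf P\epsilon}n\Big\|_\infty\le\frac{C\sigma\sqrt J\,\ell}{n}.$$

The remainder is $o(\sigma/\sqrt n)$ when $J\ell^2=o(n)$. This is the range that Javanmard and Montanari (2018) obtained for the debiased Lasso with a Gaussian design of known covariance. Here the estimator is nonconvex and the design need not be Gaussian.

**Theorem 3.** *Assume (C1), (C3) and $J\ell\le cn$, and let $0<\alpha<1$. With probability at least $1-C\alpha-C/(n+p)$, for all initial values and all $k\ge k_0$,*

$$\|\beta^k-\widehat\beta\|_2\le\frac{C\sigma J\ell^2}{\alpha n},\qquad
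\|\beta^k-\beta^*\|_\infty\le C\sigma\Big(\sqrt{\frac\ell n}+\frac{J^2\ell^4}{\alpha^2n^2}\Big), \tag{5}$$

$$\Big\|u(\beta^k)-\beta^*-\frac{\mathbf X^T\mathbf P\epsilon}n\Big\|_\infty\le C\sigma\Big(\frac{\sqrt J\,\ell}n+\frac{J^2\ell^4}{\alpha^2n^2}\Big). \tag{6}$$

*If $J\ell^2=o(n^{3/4})$ and $k\ge k_0$, then for any sequence of indices $j$,*
$$\sqrt n\,\{u_j(\beta^k)-\beta_j^*\}/\sigma\ \Rightarrow\ \mathcal N(0,1).$$

This answers (Q2). In the stated range, a coefficient with $|\beta_j^*|\ge C\sigma\sqrt{\ell/n}$ is selected with probability tending to one. Its estimate $\beta_j^k$ is then asymptotically normal, however small the other coefficients are.

## 4 A Worst-Case Example

The next result answers (Q3).

**Theorem 4.** *Assume (C1) and (C3) with standard normal $W_{ij}$, $g_j=0$, $\xi^*=0$, $p=2J-1$ and $\beta^*=\sigma e_1$. Suppose $Cn^{3/4}\ell^{1/2}\le J\le cn/\ell$. With high probability, FSDAR has a fixed point $\beta^\dagger$ such that*
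$$|\beta_1^\dagger-\beta_1^*|\ge\frac{c\,\sigma J^2}{n^2\ell^{1/2}},\qquad \|\beta^\dagger-\widehat\beta\|_2\ge\frac{c\,\sigma J}{n\ell^{3/2}}.$$

Thus both bounds in (5) are sharp up to logarithms in this range. Beyond $n^{3/4}$, an output of FSDAR can miss a strong coefficient by a diverging number of standard errors. By Theorem 2, the global solution remains accurate on the same data.

## 5 Discussion

Without a minimum signal condition, FSDAR solves the $\ell_0$ problem exactly up to $J\approx n^{1/2}$. It matches the entrywise accuracy of the exact solution up to $J\approx n^{3/4}$.

The proofs use Gaussian errors, a nearly orthogonal profiled design and deterministic tuning parameters. They do not cover strong linkage disequilibrium or tuning by generalized cross-validation. The initial value that exhibits Theorem 4 depends on the data, and we do not know whether starting at zero permits a larger range of $J$. We also do not prove that $n^{1/2}$ is the exact limit in Corollary 1.

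## Supplementary Material

Write $\widehat u=u(\widehat\beta)$, $z=u(\beta^*)$ and $\widehat\tau=\max_{j\notin\widehat A}|\widehat u_j|$. Unmarked norms are Euclidean or operator norms. We repeatedly use

$$u(\beta)-u(\beta')=E(\beta-\beta'), \tag{S1}$$

and the fact that $d$ vanishes on $A$ at the fit on $A$.

We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $x\in\mathbb R^n$ has independent centered entries of bounded sub-Gaussian norm and $\|B\|\le1$, then
$$|x^TBx-\mathbb E\,x^TBx|\le C(\sqrt{nt}+t)$$
with probability at least $1-2e^{-t}$.

### S1 Preliminary lemmas

Under (C3), write $\mathbf x_j=\mathbf m_j+\mathbf w_j$ with $\mathbf m_j=(\int Z_ig_j)_{i\le n}$, and $\mathbf X=\mathbf M+\mathbf W$.

**Lemma 1.** *Under (C3), $\operatorname{tr}(I-\mathbf P)\le C\sqrt n$. If $J\ell\le cn$, then with high probability (C2) holds with $\kappa=0$, $\mu=C\sqrt{\ell/n}$ and a larger $C_0$.*

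*Proof.* We have $\Sigma=BB^*$, where $B$ is the composition of $K^{1/2}$ with $h\mapsto(\int Z_ih)_i$. Both factors are Hilbert–Schmidt, so the singular values of $B$ satisfy
$$\sum_is_i\le(\operatorname{tr}K)^{1/2}\Big(\sum_i\|Z_i\|_{L_2}^2\Big)^{1/2}\le C\sqrt n.$$
Hence $\operatorname{tr}(I-\mathbf P)=\sum s_i^2/(1+s_i^2)\le\frac12\sum s_i\le C\sqrt n$.

Let $v$ be a unit vector with $k\le4J$ nonzero entries. By (2),
$$(\mathbf Mv)^T\mathbf P\mathbf Mv\le\Big\|\sum_j v_jg_j\Big\|_{\mathcal H}^2\le Ck.$$
Apply Hanson–Wright to $(\mathbf Wv)^T\mathbf P\mathbf Wv$ and the sub-Gaussian tail bound to the cross term. This gives $|v^TGv-1|\le C\sqrt{k\ell/n}$ with probability at least $1-4e^{-8k\ell}$. Now take a union bound over $k$, the supports, and $1/4$-nets of size $9^k$.

Finally, $\|\mathbf m_j\|^2\le Cn$ because $\|g_j\|_{L_2}^2\le\|g_j\|_{\mathcal H}^2\operatorname{tr}K$. Also $\max_j\|\mathbf w_j\|^2\le Cn$ with high probability. ∎

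Put $\delta_2=\sqrt2\mu+\kappa\le\delta$.

**Lemma 2.** *Assume (C1) and (C2). Then $|\widehat\beta_i|\ge(1-\delta_2)\widehat\tau$ for all $i\in\widehat A$. Moreover, with $\bar\tau=C_1\sigma\sqrt{\ell/n}$ for a constant $C_1\ge1$, the following event has high probability:*
$$\mathcal E=\Big\{\|z-\beta^*\|_\infty\le\bar\tau,\ \ \widehat\tau\le\bar\tau,\ \ \|\widehat\beta-\beta^*\|\le\sqrt J\bar\tau,\ \ \max_j\frac{|\mathbf x_j^T\epsilon|}{\|\mathbf x_j\|^2}\le\bar\tau\Big\}.$$

*Proof.* We use the swap comparison of Beck and Eldar (2013). For $i\in\widehat A$ and $j\notin\widehat A$, compare $\widehat\beta$ with $\widehat\beta-\widehat\beta_ie_i+\widehat u_je_j$. Optimality gives
$$0\le-\widehat u_j^2+\tfrac12(1+\delta_2)(\widehat\beta_i^2+\widehat u_j^2),$$
which proves the first claim.

Fix a $J$-set $S$ containing the support of $\beta^*$, and let $\beta^o$ be the fit on $S$. Each coordinate of $d(\beta^*)$ or $d(\beta^o)$ has the form $a^T\mathbf P^{1/2}(\mathbf f+\epsilon)/n$ with deterministic $a$ and $\|a\|^2\le2n$. By (2), $\mathbf f^T\mathbf P\mathbf f\le C_0\sigma^2$. So all these coordinates are at most $b=C\sigma\sqrt{\ell/n}$ in modulus with high probability. The last condition in $\mathcal E$ holds because $\|\mathbf x_j\|^2\ge nG_{jj}\ge n/2$.

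The inequality $\mathcal L(\widehat\beta)\le\mathcal L(\beta^*)$ gives $\|\widehat\beta-\beta^*\|\le3\sqrt{2J}\,b$.

If $\widehat A=S$, then $\widehat\tau\le b$. Otherwise let $q=|\widehat A\setminus S|$. Since $d(\beta^o)$ vanishes on $S$, the inequality $\mathcal L(\widehat\beta)\le\mathcal L(\beta^o)$ gives $\|\widehat\beta-\beta^o\|\le3\sqrt q\,b$. Some $i\in\widehat A\setminus S$ therefore has $|\widehat\beta_i|\le3b$, and $\widehat\tau\le4b$. ∎

### S2 Few coefficients lie near the threshold

Define $Q(x)=\#\{i\in\widehat A:|\widehat\beta_i|\le\widehat\tau+x\}$. The next argument is related to the winner-gap method of smoothed analysis (Beier and Vöcking, 2006). A direct use of that method would cost a factor $p$. A rank comparison reduces the factor to $J$.

**Lemma 3.** *Assume (C1), (C2) and $\delta\ell\le1/8$. For $x\ge0$,*
$$\mathbb E\{Q(x)1_{\mathcal E}\}\le CJ\ell\,(x/\bar\tau+\delta_2+\ell\delta^2).$$

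*Proof.* Put $h=\bar\tau/\ell$. Since $Q\le J$, we may assume $x\le h$.

Let $B=\{j:|\widehat u_j-z_j|>h\}$. On $\mathcal E$, (S1) bounds the norm of $\widehat u-z$ on any $J$ coordinates by $\delta\sqrt J\bar\tau$. Hence $|B|\le J\ell^2\delta^2<J$. It remains to bound $\sum_i\mathbb P(F_i)$, where
$$F_i=\mathcal E\cap\{i\in\widehat A\setminus B,\ |\widehat\beta_i|\le\widehat\tau+x\}.$$

Fix $i$ and write $\epsilon=\epsilon^\perp+t\mathbf x_i$ with $\epsilon^\perp\perp\mathbf x_i$. Then $t$ is independent of $\epsilon^\perp$ and is centered normal with variance of order $\sigma^2/n$. Condition on $\epsilon^\perp$.

*The event confines $t$.* Different $J$-sets have different minimal losses almost surely, since the difference is a nonzero polynomial in $\epsilon$. For a set containing $i$, changing $t$ translates the $i$th fitted coefficient and leaves the residual unchanged. So the best $J$-set containing $i$ does not depend on $t$.

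Consequently, on $F_i$ we have $\widehat\beta_i=b_i+t$ and $\widehat\tau=\tau_i$, where $b_i$ and $\tau_i$ depend only on $\epsilon^\perp$. By Lemma 2,
$$\tau_i-\delta_2\bar\tau\le|b_i+t|\le\tau_i+x.$$
Thus $t$ lies in one of two intervals, each of length at most $x+\delta_2\bar\tau\le2h$.

*A small shift gives $z_i$ a high rank.* Let $R_i$ be the event that at most $2J$ indices $j$ satisfy $|z_j|\ge|z_i|$. Suppose $F_i$ holds at $t=t_0$. Then $|t_0|\le\bar\tau$ and
$$|z_i|\ge\widehat\tau-2h,\qquad |z_j|\le\widehat\tau+h\quad(j\notin\widehat A\cup B).$$
Move $t$ from $t_0$ by $v\in(4h,5h]$ in the direction of the sign of $z_i$. This changes $z$ by $\pm vGe_i$. It raises $|z_i|$ by at least $7v/8$ and every other $|z_j|$ by at most $v/8$. Since $3v/4>3h$, the event $R_i$ holds on this interval of length $h$.

The density of $t$ varies by a bounded factor within distance $5h$ of $t_0$, because $n\bar\tau h/\sigma^2=C_1^2$. Applying this to each of the two intervals that meets $F_i$ gives
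$$\mathbb P(F_i\mid\epsilon^\perp)\le C\,\frac{x+\delta_2\bar\tau}{h}\,\mathbb P(R_i\mid\epsilon^\perp).$$
Take expectations and use $\sum_i1_{R_i}\le2J$. ∎

### S3 Proof of Theorem 1

*Step 1: the good event.* Put $\eta(q)=6\mu\sqrt q+\kappa+\delta^2$. We claim that, with the probability stated in the theorem, $\mathcal E$ holds and

$$Q\{16\eta(q)\bar\tau\}<q/2\qquad\text{for all integers }q\text{ with }N\le q\le J. \tag{S2}$$

For $N>J$ this is vacuous. Let $N\le J$. If $N<N_*$, the probability bound is trivial. It is also trivial if $\delta\ell>1/8$, since then $N_*\ge J/1024$.

In the remaining case, Lemma 3 gives
$$\mathbb E[Q\{16\eta(2m)\bar\tau\}1_{\mathcal E}]\le C(\sqrt{N_*m}+N_*).$$
Apply Markov's inequality at level $m/2$ for $m=N,2N,4N,\dots$. The failure probabilities sum to at most $C\sqrt{N_*/N}$, and monotonicity of $Q$ gives (S2).

*Step 2: comparing a fit with $\widehat\beta$.* Let $\beta$ be the fit on a $J$-set $A$. Put $\Delta=\beta-\widehat\beta$, $q=|A\setminus\widehat A|$ and $D=A\triangle\widehat A$. Write $v|_A$ for $v$ with its entries outside $A$ set to zero. By (S1),

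$$\Delta=(E\Delta)|_A+\widehat u|_{A\setminus\widehat A}-\widehat u|_{\widehat A\setminus A}. \tag{S3}$$

Hence $\|\Delta\|\le2\|\widehat u_D\|$ and $\|\Delta_{A\cap\widehat A}\|\le\delta\|\Delta\|$. Splitting $\Delta$ over $D$ and $A\cap\widehat A$ gives, for $|U|\le2J$,

$$\|(E\Delta)_U\|\le\min\big\{\delta,\ \mu\sqrt{|U|+2q}+\kappa+\delta^2\big\}\,\|\Delta\|. \tag{S4}$$

Define $a=\max\{q,\|\widehat u_D\|^2/\bar\tau^2\}$, so that $\|\Delta\|\le2\sqrt a\,\bar\tau$.

*Step 3: one iteration.* Use primes for the next iterate, and put $e=\|(E\Delta)_{D'}\|$. Pair the indices $i\in\widehat A\setminus A'$ with the indices $j\in A'\setminus\widehat A$. Selection gives $|u_i(\beta)|\le|u_j(\beta)|$, and so

$$|\widehat\beta_i|-\widehat\tau\le|(E\Delta)_i|+|(E\Delta)_j|. \tag{S5}$$

Therefore $\sum_{i\in\widehat A\setminus A'}(|\widehat\beta_i|-\widehat\tau)_+^2\le2e^2$. It follows that $\|\widehat u_{D'}\|\le\sqrt{2q'}\,\bar\tau+\sqrt2\,e$. Since $e\le2\delta\sqrt a\,\bar\tau$,
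$$a'\le4q'+a/4.$$

If $q'\le a/16$, then $a'\le a/2$.

Otherwise $q\le a<16q'$, and (S4) gives $e\le8\eta(q')\sqrt{q'}\,\bar\tau$. At most $q'/2$ indices of $\widehat A\setminus A'$ can then satisfy $|\widehat\beta_i|-\widehat\tau>16\eta(q')\bar\tau$. Thus $Q\{16\eta(q')\bar\tau\}\ge q'/2$, and (S2) forces $q'\le N-1$. In this case $a'\le8q'\le8(N-1)$.

*Step 4: iteration.* Let $a_k$ correspond to $\beta^k$. We have shown that
$$a_{k+1}\le\max\{a_k/2,\ 8(N-1)\}.$$
For any initial value,
$$a_1\le J+\|\widehat\beta\|^2/\bar\tau^2\le3J+2\|\beta^*\|^2/\bar\tau^2.$$
This proves (4). If $a_k<1$, then $q=0$ and so $a_k=0$. Hence

$$a_k\le8(N-1)\qquad\text{for }k\ge k_0-1, \tag{S6}$$

which gives the remaining claims. ∎

### S4 Proof of Theorem 2

We leave out one column, as in Javanmard and Montanari (2018), but use monotonicity in place of stability.

Fix $j$ and $m\in\{J-1,J\}$. For $r\in\mathbb R$, set $\beta_j=\beta_j^*-r$ and let $\gamma_r$ minimize $\mathcal L$ over $m$-sparse vectors $\beta_{-j}$. For fixed $r$, choose $\gamma_r$ as a measurable function of $\mathbf X_{-j}$ and $y=\epsilon+r\mathbf x_j$. Define
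$$\Delta_r=\gamma_r-\beta^*_{-j},\qquad \psi(r)=G_{j,-j}\Delta_r.$$

*Step 1: monotonicity.* The only term of the loss that involves both $r$ and $\beta_{-j}$ is $-rG_{j,-j}(\beta_{-j}-\beta^*_{-j})$. Adding the optimality inequalities at $r<r'$ gives $\psi(r)\le\psi(r')$, for any choices of minimizers.

*Step 2: a bound at fixed $r$.* Put $v=\mathbf P\mathbf X_{-j}\Delta_r$, a function of $(y,\mathbf X_{-j})$. Consider the auxiliary law under which $y\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathbf X$. Under that law, the event $|\mathbf w_j^Tv|>x\|v\|$ has probability at most $2e^{-cx^2}$.

Given $\mathbf X$, the density of the true law with respect to the auxiliary law has second moment $\exp(r^2\|\mathbf x_j\|^2/\sigma^2)$. By Cauchy–Schwarz, under the true law,
$$\mathbb P\{|\mathbf w_j^Tv|>x\|v\|,\ \|\mathbf x_j\|^2\le Cn\}\le\sqrt2\exp(C'nr^2/\sigma^2-cx^2/2).$$
For $|r|\ge\bar\tau$, taking $x=C\sqrt n|r|/\sigma$ makes this at most $e^{-4\ell}$.

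Take a union bound over $j$, $m$ and the grid $r=\pm2^i\bar\tau$, where $i\ge0$ and $2^i\le2\sqrt J$. On the event of Lemma 1, $\|v\|\le\sqrt{2n}\|\Delta_r\|$. Also $|\mathbf m_j^Tv|\le C\sqrt n\|\Delta_r\|$ by (2). Since $n\psi(r)=\mathbf x_j^Tv$, with high probability

$$|\psi(r)|\le C|r|\,\|\Delta_r\|/\sigma\quad\text{throughout the grid}. \tag{S7}$$

*Step 3: the realized value of $r$.* Work also on $\mathcal E$. Take $m=|\widehat A\setminus\{j\}|$ and $\widehat r=\beta_j^*-\widehat\beta_j$. Then $\widehat\beta_{-j}$ is a minimizer at $r=\widehat r$, and $|\widehat r|\le\sqrt J\bar\tau$.

At a grid point $r$, the vector $(\beta_j^*-r,\widehat\beta_{-j})$ is a feasible competitor within $3\sqrt J\bar\tau$ of $\beta^*$. Expand both losses about $\beta^*$ and use $\|d(\beta^*)\|_\infty\le\bar\tau$. This gives $\|\Delta_r\|\le C\sqrt J\bar\tau$.

Choose the smallest positive grid point $r>|\widehat r|$. Monotonicity and (S7) at $\pm r$ give
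$$|G_{j,-j}(\widehat\beta_{-j}-\beta^*_{-j})|\le C\sqrt{J\ell/n}\,\max(|\widehat r|,\bar\tau).$$
By (S1) and $|E_{jj}|\le\mu$, the same bound holds for $|\widehat u_j-z_j|$. Moreover,
$$|\widehat r|\le|\widehat\beta_j-\widehat u_j|+|\widehat u_j-z_j|+|z_j-\beta_j^*|\le2\bar\tau+|\widehat u_j-z_j|.$$
When $J\ell/n$ is small enough, it follows that $|\widehat r|\le3\bar\tau$ and $|\widehat u_j-z_j|\le C\sigma\sqrt J\ell/n$.

Finally, $z-\beta^*=\mathbf X^T\mathbf P(\epsilon+\mathbf f)/n$. By (2), $|\mathbf m_j^T\mathbf P\mathbf f|\le C\sigma$. With high probability, $\max_j|\mathbf w_j^T\mathbf P\mathbf f|\le C\sigma\sqrt\ell$. The contribution of $\mathbf f$ is therefore absorbed in the stated remainder. ∎

### S5 Proof of Theorem 3

Use Lemma 1, and apply Theorem 1 with $N=\lceil N_*/\alpha^2\rceil$. Put $\Delta^k=\beta^k-\widehat\beta$. For $k\ge k_0-1$, (S6) gives
$$q\le8N_*/\alpha^2,\qquad\|\Delta^k\|\le C\bar\tau\sqrt{N_*}/\alpha.$$
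This proves the first bound in (5).

Either $\Delta^k=0$ or $q\ge1$. Apply (S4) with $|U|=1$, and use $\delta^2=4J\mu^2\le4\mu\sqrt{N_*}$. This yields
$$\|E\Delta^k\|_\infty\le\omega:=C\mu\bar\tau N_*/\alpha^2\le C\sigma J^2\ell^4/(\alpha n)^2.$$
Together with (S1) and Theorem 2, this proves (6).

Let $k\ge k_0$. By (S3), $|\Delta^k_j|\le\bar\tau+\omega$ for $j\in A^{k-1}$. By (S5), applied to $\beta^{k-1}$, we have $|\Delta^k_i|=|\widehat\beta_i|\le\bar\tau+2\omega$ for $i\in\widehat A\setminus A^{k-1}$. All other entries vanish. Theorem 2 now gives the second bound in (5).

If $J\ell^2=o(n^{3/4})$, let $\alpha\to0$ slowly. The remainder in (6) is then $o_p(\sigma/\sqrt n)$. Given $\mathbf X$, the variable $\mathbf x_j^T\mathbf P\epsilon$ is $\mathcal N(0,\sigma^2\|\mathbf P\mathbf x_j\|^2)$. Since $\|\mathbf P\mathbf m_j\|\le C$ and $n-C\sqrt n\le\operatorname{tr}\mathbf P^2\le n$, Hanson–Wright gives $\|\mathbf P\mathbf x_j\|^2/n\to1$ in probability. ∎

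### S6 Proof of Theorem 4

We choose a best subset for a slightly tilted response and show that it remains a fixed point for the true response. The resulting bias comes from the search degrees of freedom of best subset selection (Tibshirani, 2015).

Put $m=J-1$, $I=\{2,\dots,2m+1\}$ and $\nu=\sigma/\sqrt n$. For a small constant $c_0$, fixed in Step 4, set
$$\theta=\frac{c_0\sigma J}{n\sqrt\ell},\qquad s^2=\sigma^2+\theta^2,\qquad y=\epsilon+\theta\mathbf x_1,\qquad w=\mathbf x_1-\frac{\theta y}{s^2}.$$
Then $w\sim\mathcal N(0,\sigma^2s^{-2}I_n)$ is independent of $(y,\mathbf X_I)$. The assumed range of $J$ lets us take $\delta\le1/20$, $\theta\ge\nu\sqrt\ell$, and $\mu$ an arbitrarily small multiple of $J/n$. All random bounds below hold with high probability.

Let $T\subset I$ be the best $m$-set for the response $y$. For any response $v$, let $\mathcal U(v)\in\mathbb R^I$ consist of the coefficients of its fit on $T$ and the corresponding entries of $d$ on $I\setminus T$. Given $T$, the map $\mathcal U$ is linear. Write $\gamma=\mathcal U(y)_T$ and $\tau_y=\|\mathcal U(y)_{I\setminus T}\|_\infty$.

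*Step 1: size of the tilted fit.* Given $y$, the entries of $\zeta=\mathbf X_I^T\mathbf Py/n$ are independent centered normals with variance $(1+o(1))s^2/n$. The upper and lower halves of the $\chi^2_1$ distribution have means $1.85\ldots$ and $0.14\ldots$. Use Gaussian concentration for the square roots of the following sums, which are Lipschitz. In units of $ms^2/n$:

- the largest $m$ squares of $\zeta$ sum to at least $1.7$;
- the smallest $m$ squares sum to at least $0.1$;
- all the squares sum to at most $3$.

Optimality of $T$ gives the first bound below. The second follows from $\mathcal U(y)_{I\setminus T}=\zeta_{I\setminus T}-G_{I\setminus T,T}\gamma$ and $\|\gamma\|\le2\|\zeta\|$:

$$n\gamma^TG_{TT}\gamma\ge1.5\,ms^2,\qquad c\nu\le\tau_y\le\sigma/8. \tag{S8}$$

*Step 2: a gap at the threshold.* Fix distinct $i,j\in I$ and a unit vector $v$ supported on $\{i,j\}$. Given $\mathbf x_i$ and $\mathbf x_j$, the other $2m-2$ entries of $(Gv)_I$ are independent centered normals with variance at least $c/n$. Except with probability $e^{-cm}$, three quarters of them exceed $c/\sqrt n$ in modulus.

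Take a union bound over $i,j$ and a $1/n$-net of the circle. Uniformly over such $i,j$ and $v$, any $m-1$ of those entries then have sum of squares at least $cm/n$.

Now take $i\in T$, and $j\in I\setminus T$ with $|\mathcal U_j(y)|=\tau_y$. Put
$$v=-\gamma_ie_i+\mathcal U_j(y)e_j,\qquad g=(Gv)|_{T\setminus\{i\}}.$$
Adding $v-g/2$ to the tilted fit preserves $m$-sparsity. Hence
$$0\le-\tau_y^2+\tfrac12(1+2\mu)\|v\|^2-\tfrac14\|g\|^2\le-\tau_y^2+\tfrac12(1-cJ/n)(\gamma_i^2+\tau_y^2).$$
With (S8), this yields

$$\min_{i\in T}|\gamma_i|-\tau_y\ge c_1\nu J/n. \tag{S9}$$

*Step 3: the bias.* Let $\beta^\dagger$ be the fit of $\mathbf Y$ on $T\cup\{1\}$. Define
$$\Pi=\mathbf P-\mathbf P\mathbf X_T(\mathbf X_T^T\mathbf P\mathbf X_T)^{-1}\mathbf X_T^T\mathbf P.$$
Then $0\preceq\Pi\preceq I_n$, $\operatorname{tr}\Pi\ge\operatorname{tr}\mathbf P-m$, and $\Pi$ is independent of $w$. The error in the first coordinate is
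$$\rho=\beta^\dagger_1-\beta_1^*=\frac{\mathbf x_1^T\Pi\epsilon}{\mathbf x_1^T\Pi\mathbf x_1}.$$
The denominator is $n$ times a Schur complement of a principal submatrix of $G$, so it lies in $[n/2,2n]$. The numerator equals
$$\theta\Big(\frac{\sigma^2}{s^4}y^T\Pi y-w^T\Pi w\Big)+\frac{\sigma^2-\theta^2}{s^2}\,w^T\Pi y.$$
By (S8) and Hanson–Wright,
$$\frac{y^T\Pi y}{s^2}\le\operatorname{tr}\mathbf P-1.5m+C\sqrt{n\ell},\qquad
\frac{s^2}{\sigma^2}w^T\Pi w\ge\operatorname{tr}\mathbf P-m-C\sqrt{n\ell}.$$
Also $|w^T\Pi y|\le C\sigma\sqrt{n\ell}$, and each of the two terms in parentheses is at most $Cn$. Therefore

$$\rho\le-c\theta J/n+C\nu\sqrt\ell,\qquad|\rho|\le C\theta. \tag{S10}$$

*Step 4: the fit is a fixed point.* By linearity,
$$u(\beta^\dagger)_I=\mathcal U(\epsilon-\rho\mathbf x_1)=\Big(1-\frac{(\theta+\rho)\theta}{s^2}\Big)\mathcal U(y)-(\theta+\rho)\,\mathcal U(w).$$
The first factor lies in $[1/2,3/2]$. Given $(y,\mathbf X_I)$, each entry of $\mathcal U(w)$ is centered normal with variance at most $2/n$. The last term thus has sup norm at most $C\theta\sqrt{\ell/n}=Cc_0\nu J/n$.

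Choose $c_0$ so that this is at most $c_1\nu J/(8n)$. By (S9), every entry of $|u(\beta^\dagger)|$ on $T$ exceeds every entry on $I\setminus T$. By (S8), the entries on $T$ are at least $c\nu$, and those on $I\setminus T$ are at most $\sigma/4$. Since $|\beta_1^\dagger|\ge\sigma/2$, FSDAR selects $T\cup\{1\}$ again.

For $J\ge Cn^{3/4}\ell^{1/2}$ with $C$ large, (S10) gives the first claimed bound.

*Step 5: distance to the global solution.* Put $\Delta=\beta^\dagger-\widehat\beta$ and $q=|T\setminus\widehat A|$. By Theorem 2, $1\in\widehat A$ and $|\Delta_1|\ge c\sigma J^2/(n^2\sqrt\ell)$. In particular $q\ge1$. Step 4 gives $\|\Delta\|\ge c\nu\sqrt q$. By (S3) and (S4),
$$|\Delta_1|\le(\mu\sqrt{3q}+4J\mu^2)\|\Delta\|\le\frac{C\sqrt\ell}{\sigma}\|\Delta\|^2+\frac{CJ\ell}{n}\|\Delta\|.$$
Hence $\|\Delta\|\ge c\sigma J/(n\ell^{3/2})$. ∎
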